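# Symmetry Beats Finite Variance in Zeroth-Order Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many random realizations are needed to minimize a convex function of $d$ variables when each realization can be evaluated at polynomially many points. The realizations may be non-convex and discontinuous. Kornilov et al. (2024) showed that symmetric noise without moments can be handled at the rates known for finite variance. We prove that it can be polynomially *easier* than finite variance.

Let $\theta=\ln(1/\beta)$, where $\beta$ is the failure probability. Count realizations in units of the squared noise-to-accuracy ratio, up to logarithms. Under finite variance the complexity is $d^2\theta$. Under symmetric noise, a polynomial-time method needs only $d(d+\theta)$, which is optimal for $\theta\ge d$. When one sample must serve all linear perturbations of the objective, we determine both complexities at every confidence level. At constant confidence they are $d^3$ and $d^2$, respectively. With unlimited evaluations, $d+\theta$ realizations suffice in all these cases. The lower bounds use no computational hardness assumption.

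## 1 Introduction

Heavy-tailed noise is usually modeled by a bound on its $\kappa$-th moment, $\kappa\in(1,2]$. In this model, clipping gives high-probability guarantees for first-order and zeroth-order methods (Gorbunov et al., 2020; Kornilov et al., 2023). The cost in the accuracy is $\varepsilon^{-\kappa/(\kappa-1)}$, which blows up as $\kappa\to1$.

For symmetric noise, medians restore the rate $\varepsilon^{-2}$ even if no mean exists (Zhong et al., 2021; Puchkin et al., 2024). Kornilov et al. (2024) brought this idea to zeroth-order optimization. Their oracle restricts only the law of the noise in a difference of two values, and it asks for no regularity of a realization as a function. Their benchmark is finite variance, and they leave the optimal bounds for symmetric noise open.

This oracle suggests a question. A realization, such as a simulation seed or a market scenario, can often be evaluated many times once it has been obtained. How many realizations does an efficient method need?

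For convex Lipschitz realizations, multi-point feedback is well understood (Agarwal et al., 2010; Duchi et al., 2015). For irregular realizations, two approaches are available.

- One can ignore the shared randomness. Online Newton methods then need order $d^3$ evaluations (Lattimore and György, 2023; Fokkema et al., 2024). Obozov et al. (2026) lowered the exponent to $2+1/\sqrt2$. They name symmetric tails and correlated noise among the remaining questions.
- One can estimate the objective uniformly to accuracy $\varepsilon/d$ and minimize the approximately convex estimate (Belloni et al., 2015; Feldman et al., 2017). This takes order $d^2(d+\theta)$ realizations.

Neither approach distinguishes symmetric noise from finite variance. We show that their complexities differ by a factor as large as $d$.

### 1.1 Contributions

**Theory I: algorithm.** We propose `ZO-med-Newton` (§3). It combines median-based comparisons with a Newton update that widens the sampling distribution in noisy directions. Under symmetric noise and for $\theta\ge d$, it is optimal in both realizations and evaluations. Under a $\kappa$-th moment bound, it is optimal in realizations at every confidence level.

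**Theory II: reusable samples.** We bound the size of one sample that solves all problems $\min_{x\in Q} f(x)+\langle c,x\rangle$ simultaneously (§4).

**Theory III: lower bounds.** A single construction gives all lower bounds in Table 1 (§5). They hold against adaptive methods with unlimited computation.

**Table 1.** Number of realizations, in units of $\Delta^2/\varepsilon^2$, where $\Delta$ is the noise level. The last two columns allow polynomially many evaluations. Lower bounds hold under the conditions of Theorem 3.

| Task | Unlimited evaluations | Finite variance | Symmetric, no moments |
|---|---|---|---|
| One problem | $\tilde O(d+\theta)$ | $\tilde\Theta(d^2\theta)$ | $\tilde O(d(d+\theta))$ and $\tilde\Omega(d\theta)$ |
| All linear perturbations | $\tilde O(d+\theta)$ | $\tilde\Theta(d^2(d+\theta))$ | $\tilde\Theta(d(d+\theta))$ |

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For matrices, $\langle P,H\rangle=\operatorname{tr}(P^\top H)$. The centered ball of radius $R$ is $\mathbb B_R$. The operator $\operatorname{clip}(\cdot,\lambda)$ projects a number onto $[-\lambda,\lambda]$.

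Throughout, $\beta\le1/16$, $\theta=\ln(1/\beta)$ and $\kappa'=\kappa/(\kappa-1)$. Constants $C,c_0$ are positive and depend at most on the moment order $\kappa$. Tildes hide powers of the logarithms of $d$, $MR/\varepsilon$, $\Delta/\varepsilon$ and $\theta$. They never hide $\theta$ itself.

### 2.2 Assumptions

Given a nonempty closed convex set $Q\subseteq\mathbb B_R$, we solve
$$\min_{x\in Q}f(x).$$

**Assumption 1 (Objective).** The function $f:\mathbb R^d\to\mathbb R$ is convex and $M$-Lipschitz.

An *$\varepsilon$-solution* is a point of $Q$ whose value is within $\varepsilon$ of the minimum. We take $\varepsilon\le\min\{MR,\Delta\}$.

### 2.3 Normalization

For the upper bounds we add the known penalty $M\operatorname{dist}(x,Q)$ to $f$. The new function has a global minimizer $x^*\in Q$, and projection onto $Q$ does not increase it.

Put $h=\lceil\log_2\ln(2/\beta)\rceil$. We measure values in units of $\varepsilon/(h+1)$ and rescale $x$. In §3.1.3, Algorithm 1 and their proofs we may therefore assume
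$$f\text{ is 1-Lipschitz},\qquad f\ge f(x^*)=0,\qquad\|x^*\|\le R,\qquad R,\Delta\ge1. \tag{1}$$
The goal becomes $f(\hat x)\le h+1$. The method uses only differences, so it does not need to know the minimal value.

## 3 Zeroth-order optimization with shared heavy-tailed noise

We describe the oracle and the estimator in §3.1 and the method in §3.2. Proofs are in Appendix B.

### 3.1 Multi-point oracle and median estimation

#### 3.1.1 Multi-point oracle

A method has $n$ independent realizations $\xi^1,\dots,\xi^n$ with a common law. An *evaluation* of realization $i$ at $x\in\mathbb R^d$ returns $F(x,\xi^i,\zeta)$. Here $F$ is measurable and $\zeta$ is fresh private randomness, which may be absent. Define
$$\phi(x,y)=F(x,\xi,\zeta)-F(y,\xi,\zeta')-f(x)+f(y).$$
Adding a known function to both $F$ and $f$ leaves $\phi$ unchanged.

#### 3.1.2 Two noise classes

**Assumption S (Symmetric noise).** For all $x,y$, the variable $\phi(x,y)$ is symmetric about zero and $\mathbb P(|\phi(x,y)|>\Delta)\le1/4$.

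**Assumption M (Bounded moment).** For a given $\kappa\in(1,2]$ and all $x,y$, we have $\mathbb E\phi(x,y)=0$ and $\mathbb E|\phi(x,y)|^\kappa\le\Delta^\kappa$.

Assumption S covers the independent oracle of Kornilov et al. (2024) for every tail index (Appendix A).

#### 3.1.3 Median estimation of soft comparisons

Far from the optimum, function differences are large, and this alone inflates the variance of a gradient estimate. We therefore estimate the bounded quantity $\arctan(f(x)-f(y))$.

Under Assumption S, a *basic estimate* of $f(x)-f(y)$ is an average of medians of observed differences. Under Assumption M, it is an average of observed differences. Let $G_0$ be a median of basic estimates, and let $G_1,\dots,G_J$ be further basic estimates. All of them use disjoint realizations from one *block*. Set
$$Y(x,y)=\operatorname{clip}\Bigg(\sum_{j=0}^J\frac{\arctan^{(j)}(G_0)}{j!}\prod_{i=1}^j(G_i-G_0),\ \lambda\Bigg). \tag{2}$$

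**Lemma 1 (Properties of soft comparisons).** Let $\eta\in(0,1/2)$. The sizes in (2) can be chosen so that, for all $x,y$,
$$|\mathbb EY(x,y)-\arctan(f(x)-f(y))|\le\eta,\qquad|Y(x,y)|\le\lambda,\qquad\mathbb EY(x,y)^2\le\sigma^2.$$

- Under Assumption S, $\lambda=\sigma=2$ and a block has $\Delta^2\operatorname{polylog}(\Delta/\eta)$ realizations.
- Under Assumption M, $\lambda=(16/\eta)^{1/(\kappa-1)}$, $\sigma^2=\eta\lambda$, and a block has $O(\Delta^{\kappa'}\ln(1/\eta))$ realizations.

We will need $\eta\approx1/d$. Symmetry gives such a small bias with a constant clipping level. This is the only place where it is used.

### 3.2 `ZO-med-Newton`

For a batch size $1\le b\le d$ and a sufficiently large constant $C_0$, put
$$L=C_0\ln(2dR),\qquad\rho=dL^3,\qquad\eta=\frac1{\rho L^2},\qquad\alpha=L^2\ln\frac{2(d+1)}\beta,\qquad\nu=L\alpha.$$
Take $\lambda,\sigma$ from Lemma 1 and set
$$B=\frac{\lambda L^2d}{b},\qquad\gamma=\min\Big\{\frac1{2\nu B},\ \frac{\eta b}{\sigma^2(d+L\nu)}\Big\},\qquad T=\Big\lceil\frac{8\rho}\gamma\Big\rceil,$$
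$$p(z)=\Big(1-\frac{\|z\|^2-d-1}\rho\Big)z.$$

**Algorithm 1** `ZO-med-Newton`

Start with $\mu_0=0$ and $A_0=RI$. For $t=0,\dots,T-1$:

1. Draw a fresh block $\Xi$ and independent $z_i,z_i'\sim N(0,I)$, $i\le2b$.
2. On this one block, compute all $Y_i=Y(\mu_t+A_tz_i,\ \mu_t+A_tz_i')$.
3. Form
$$g=\frac1b\sum_{i\le b}Y_ip(z_i),\quad H=\frac1b\sum_{i\le b}Y_i(z_iz_i^\top-I),\quad H'=\frac1b\sum_{i>b}Y_i(z_iz_i^\top-I).$$
If $\max\{\|g\|,\|H\|,\|H'\|\}>B$, keep the state unchanged and go to the next iteration.
4. Set $\Gamma=\nu\gamma^2\big(gg^\top+\tfrac12(HH'+H'H)\big)$.
5. Set $\tilde A=A_t(I+\gamma H-\Gamma)^{-1}$ and $\tilde\mu=\mu_t-\gamma\rho\tilde Ag$.
6. Set $\mu_{t+1}=\arg\min_{x\in\mathbb B_{2R}}\|\tilde A^{-1}(x-\tilde\mu)\|$. Obtain $A_{t+1}$ by capping the singular values of $\tilde A$ at $BR$.

**Output.** Draw $2^h$ points independently and uniformly from $\mu_0,\dots,\mu_{T-1}$. Run a knockout tournament, deciding each match by a median of fresh basic estimates. Return the projection of the winner onto $Q$.

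**Theorem 1 (Convergence of `ZO-med-Newton`).** Under Assumption 1, the method returns an $\varepsilon$-solution with probability at least $1-\beta$ at the following cost.

(a) Under Assumption S, for any integer $k\ge2$, it uses
$$n=\tilde O\left(\frac{d^2(d+\theta)}{\min\{k,d\}}\cdot\frac{\Delta^2}{\varepsilon^2}\right)$$
realizations and evaluates each at no more than $\min\{k,4d\}$ points. For $k\ge4$ take $b=\min\{\lfloor k/4\rfloor,d\}$. For $k<4$ take $b=1$ and give each pair in step 2 its own block.

(b) Under Assumption M, with $b=d$, it uses
$$n=\tilde O\big(\theta\,(d\Delta/\varepsilon)^{\kappa'}\big)$$
realizations and evaluates each at no more than $4d$ points.

Besides evaluations and projections onto $Q$, the method uses only standard matrix computations.

#### 3.2.1 Discussion

**The role of $\Gamma$.** Shared noise does not average out as the batch grows. However, Bessel's inequality bounds its *total* variance over all directions by $O(\sigma^2)$. The danger is that all of it lies in the unknown direction of $x^*$.

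On average, $\Gamma$ stretches the sampling distribution along each direction in proportion to the variance there. This cancels the variance term in an exponential moment bound, wherever $x^*$ lies. The cost is an increase of $\ln|\det A_t|$, which enters the potential with weight only $1/\rho\approx1/d$. This saves a factor $d$ in front of $\theta$.

## 4 Application to reusable samples

A scenario set is often used for many related problems. For example, dual decomposition minimizes $f(x)+\langle c,x\rangle$ for prices $c$ that depend on earlier answers.

A *reusable method* draws $n$ realizations, and all other randomness is also fixed once. On input $c\in\mathbb B_M$, it makes at most $K$ evaluations, including any preprocessing, and returns $\hat x(c)$. It *succeeds* if, simultaneously for all $c\in\mathbb B_M$, the point $\hat x(c)$ is an $\varepsilon$-solution for $f+\langle c,\cdot\rangle$.

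**Theorem 2 (Size of a reusable sample).** Under Assumption 1, there is a reusable method with $K\le4dn$ that succeeds with probability at least $1-\beta$, where
$$n=\tilde O\Big(d(d+\theta)\frac{\Delta^2}{\varepsilon^2}\Big)\ \text{ under S},\qquad n=\tilde O\Big((d+\theta)\Big(\frac{d\Delta}\varepsilon\Big)^{\kappa'}\Big)\ \text{ under M}.$$
If $K$ is unrestricted, then $\tilde O((d+\theta)(\Delta/\varepsilon)^2)$ and $\tilde O((d+\theta)(\Delta/\varepsilon)^{\kappa'})$ realizations suffice, respectively.

The first bound is the new one. The others also follow from uniform estimation and the results recalled in §1.

**Remark 1 (A first-order oracle valid everywhere).** For $x\in Q$, the concave function $c\mapsto\min_{y\in Q}\{f(y)+\langle c,y-x\rangle\}$ has maximum $f(x)$ on $\mathbb B_M$. The vector $\hat x(c)-x$ is an $\varepsilon$-supergradient of it. Hence $O(M^2R^2/\varepsilon^2)$ steps of averaged projected ascent give a $2\varepsilon$-subgradient of $f|_Q$ at $x$. One successful sample does this for every $x\in Q$.

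## 5 Lower bounds

The methods considered here may be randomized and may revisit any realization adaptively.

**Theorem 3 (Lower bounds).** Let $Q=\mathbb B_R$ and $MR/\varepsilon\ge C\sqrt d$. Consider a method with $n$ realizations and at most $K$ evaluations in total. Put $\ell=\ln(16(K+1))$ and suppose $\ell\le c_0d$. Suppose the method returns an $\varepsilon$-solution with probability at least $1-\beta$ on every instance of the given noise class.

(a) Under Assumption S, even if the noise is Gaussian,
$$n\ge c_0\,\theta\,\frac{d\Delta^2}{\ell\varepsilon^2}\qquad\text{and}\qquad K\ge c_0\,\theta\,\frac{d^2\Delta^2}{\ell^2\varepsilon^2}.$$

(b) Under Assumption M,
$$n\ge c_0\,\theta\Big(\frac{d\Delta}{\ell\varepsilon}\Big)^{\kappa'}.$$

(c) For reusable methods that succeed with probability at least $1-\beta$, both bounds on $n$ hold with $d+\theta$ in place of $\theta$.

**Optimality.** For polynomial $K$, the factor $\ell$ is logarithmic. Theorem 1(b) and the first two bounds of Theorem 2 are therefore optimal up to logarithms at every confidence level. A method with $k$ evaluations per realization has $K\le kn$. So for $\theta\ge d$, Theorem 1(a) is optimal for every polynomial $k\ge2$, including the two-point oracle.

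## 6 Discussion

### 6.1 Limitations

**One case remains open.** For a single problem with symmetric noise and $\theta\ll d$, the complexity lies between $d\theta$ and $d^2$. We do not close this gap. At constant confidence, our separation between the noise classes holds for reusable samples only.

**Scope.** The lower bounds need $MR/\varepsilon\gtrsim\sqrt d$. The method needs a bound on $\Delta$ and evaluates outside $Q$. We do not exploit noise that shrinks as two query points approach each other.

### 6.2 Comparison with the previous works

For the independent oracle, the noise term of Kornilov et al. (2024) is of order $d^2\Delta^2M^2R^2\varepsilon^{-4}$. Theorem 1 depends on $MR/\varepsilon$ only logarithmically. With one evaluation per realization and constant confidence, the optimal dimension exponent lies between $5/2$, a bound of Rajaraman and Han, and $2+1/\sqrt2$ (see Obozov et al., 2026). We do not improve those bounds. We show that with shared randomness the exponent under finite variance is exactly $2$.

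Several ingredients come from earlier work.

- Newton steps with Gaussian exploration are due to Lattimore and György (2023), and were developed by Fokkema et al. (2024) and Bakhtiari et al. (2026).
- Offsetting variance by an optimistic bias is a known route to high-probability bandit bounds (Zimmert and Lattimore, 2022). Rank-one stretching also appears in evolution strategies (Hansen and Ostermeier, 2001).
- Averages of medians are from Zhong et al. (2021). Taylor debiasing and knockout selection are standard devices.
- The obstruction at error level $\varepsilon/d$ is due to Risteski and Li (2016). Hiding a direction through a supremum of tangent planes follows Bubeck et al. (2019). Theorem 3(b) combines this with the usual rare-event construction (Bubeck et al., 2013).

The additions here are the correction $\Gamma$ and its analysis for shared noise, a hard function whose visible signal is exactly linear in the hidden direction, and the gluing of exponentially many such functions. Linearity is what lets Gaussian noise mask the signal.

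## Appendix A. Remarks on the noise assumptions

**Remark 2 (Relation to the independent oracle).** In Kornilov et al. (2024), the independent oracle with tail index $\kappa>0$ and level $\Delta_0$ has a symmetric density bounded by $\Delta_0^\kappa|u|^{-1-\kappa}$. Hence $\mathbb P(|\phi|>t)\le(2/\kappa)(\Delta_0/t)^\kappa$, and Assumption S holds with $\Delta=(8/\kappa)^{1/\kappa}\Delta_0$.

Conversely, add private $N(0,\Delta^2)$ noise to the Gaussian instances of Theorem 3. This cannot help a method. Every $\phi(x,y)$ is then Gaussian with variance of order $\Delta^2$, so their density bound holds for each fixed $\kappa$ with $\Delta_0=O(\Delta)$.

## Appendix B. Proofs

We use the inequalities of Hoeffding and Ville, and the following standard facts.

- For independent centered $X_i$ and $\kappa\in[1,2]$, $\mathbb E|\sum X_i|^\kappa\le2\sum\mathbb E|X_i|^\kappa$ (von Bahr and Esseen, 1965).
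- A $d\times m$ standard Gaussian matrix has norm at most $\sqrt d+\sqrt m+\sqrt{2L}$ with probability at least $1-e^{-L}$.
- For $z\sim N(0,I)$, the variable $\langle zz^\top-I,P\rangle$ has $L^4$ norm at most $C\|P\|_F$. For $L\ge1$, its absolute value exceeds $CL\|P\|_F$ with probability at most $e^{-L}$.
- For $u$ uniform on the unit sphere of $\mathbb R^m$ and $\|e\|\le1$, $\mathbb P(|\langle u,e\rangle|>\delta)\le2e^{-m\delta^2/2}$.

### B.1 Proof of Lemma 1 (soft comparisons)

Fix $x,y$. Put $t=f(x)-f(y)$, $J=\lceil\ln(4/\eta)\rceil$ and $\delta=\eta/(16J\lambda)$.

**Basic estimates.** Under M, an average $G$ of $C\Delta^{\kappa'}$ differences satisfies $\mathbb EG=t$ and $\|G-t\|_{L^\kappa}\le1/64$.

Under S, a median of $2m+1$ differences is symmetric about $t$. It is more than $\Delta$ away from $t$ with probability at most $e^{-m/4}$. Let $G$ average $r=\lceil C\Delta^2\ln(1/\delta)\rceil$ such medians, with $m=\lceil4\ln(2r/\delta)\rceil$. Hoeffding's inequality for the symmetrically truncated medians gives $\mathbb P(|G-t|>1/64)\le\delta$. Thus, except with probability $\delta$, $G$ equals
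$$\tilde G=t+(G-t)\mathbf 1\{|G-t|\le1/64\}.$$
By symmetry, $\mathbb E\tilde G=t$.

In both cases $\mathbb P(|G-t|>1/8)\le1/8$. Consequently, for $\delta'\le1/2$,
$$\text{a median of }O(\ln(1/\delta'))\text{ basic estimates is within }1/8\text{ of }t\text{ with probability}\ge1-\delta'. \tag{3}$$
Choose $G_0$ by (3) with $\delta'=\delta$.

**Taylor sum.** Since $\arctan'(s)=\operatorname{Im}(s-\mathrm i)^{-1}$, we have $|\arctan^{(j)}(s)|\le(j-1)!$ for real $s$ and $j\ge1$.

Condition on a value of $G_0$ with $|G_0-t|\le1/8$. Let $\tilde Y$ be the unclipped sum in (2), with $\tilde G_i$ in place of $G_i$ under S. By independence, $\mathbb E\tilde Y$ is the Taylor polynomial of $\arctan$ about $G_0$, evaluated at $t$. It is within $8^{-J}\le\eta/4$ of $\arctan t$.

Under S, $|\tilde Y|\le\pi/2+\sum_{j\ge1}4^{-j}\le2$, so clipping has no effect on $\tilde Y$. The exceptional events add at most $4(J+1)\delta\le\eta/4$ to the bias.

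Under M, the same series bounds the $L^\kappa$ norm, so $\|\tilde Y\|_{L^\kappa}\le2$. Clipping adds bias at most $4\lambda^{1-\kappa}=\eta/4$. The clipped second moment is at most $4\lambda^{2-\kappa}=\eta\lambda/4$. The event $|G_0-t|>1/8$ adds at most $\delta(\lambda+2)$ to the bias and $\delta\lambda^2$ to the second moment. The stated bounds follow. $\square$

### B.2 Proof of Theorem 1 (convergence)

We work under (1). Constants $C$ do not depend on $C_0$. The quantities $\rho,1/\eta,\lambda,B$ are bounded by fixed polynomials in $d$ and $L$. We take $C_0$ so large that $L$ exceeds every constant below, and $e^{L/2}$ exceeds every fixed polynomial in $d,R,L$ below.

Every state $(\mu,A)$ satisfies $\|\mu\|\le2R$ and $\|A\|\le BR$. A *comparator* is a point $y\in\mathbb B_{2R}$ with $f(y)\le\eta$. For a comparator, define
$$v=\frac{A^{-1}(y-\mu)}\rho,\qquad D=vv^\top-\frac I\rho,\qquad\Psi=\frac12\|v\|^2+\frac1\rho\ln|\det(A/R)|.$$
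Put $r^2=1/(8L)$. If $\|v\|\le r$, then $\|D\|_F\le2$, and the polynomial
$$\pi_v(z)=\langle p(z),v\rangle+\langle zz^\top-I,D\rangle$$
has Gaussian $L^2$ norm at most $C$.

**Lemma 2 (Drift).** If $\|v\|\le r$, then, conditionally on the state,
$$\mathbb E[Y_1\pi_v(z_1)]\le C\eta-\frac{\mathbf 1\{f(\mu)>1\}}{64\rho L}.$$

**Proof.** Let $X=\mu+Az$ and $X'=\mu+Az'$. Define
$$\tilde f(z)=\mathbb E_{z'}\arctan(f(X)-f(X')),\qquad m(z)=\mathbb E_{z'}\frac1{1+(f(X)-f(X'))^2}.$$
By Lemma 1, $\mathbb E[Y_1\pi_v(z_1)]\le\mathbb E[\tilde f\pi_v]+C\eta$.

The function $\tilde f$ is bounded and Lipschitz, and $\nabla\tilde f=mA^\top\nabla f(X)$ almost everywhere. By convexity,
$$\langle\nabla\tilde f(z),v-z/\rho\rangle=\frac m\rho\langle\nabla f(X),y-X\rangle\le\frac m\rho(\eta-f(X)).$$
Let $w=\max\{1+\langle v,z\rangle,1/2\}$ and $\mathbf u=w\,(v-z/\rho)$. Multiply by $w$ and use Gaussian integration by parts. Since $\mathbb Ew\le2$ and $f\ge0$,
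$$\mathbb E\big[\tilde f\,(\langle z,\mathbf u\rangle-\operatorname{div}\mathbf u)\big]\le\frac{2\eta}\rho-\frac1{2\rho}\mathbb E[mf(X)]. \tag{4}$$

Write $s=\langle v,z\rangle$ and $q=(\|z\|^2-d)/\rho$. On $\{s>-1/2\}$,
$$\langle z,\mathbf u\rangle-\operatorname{div}\mathbf u=(1+s)(s-q)-\|v\|^2+s/\rho=\pi_v(z).$$
On the complement, the left side equals $(s-q)/2$. The complement has probability at most $e^{-1/(8r^2)}=e^{-L}$. By Cauchy–Schwarz, the left side of (4) is within $Ce^{-L/2}\le\eta$ of $\mathbb E[\tilde f\pi_v]$.

It remains to show that $\mathbb E[mf(X)]\ge1/(32L)$ when $f(\mu)>1$. A supporting hyperplane at $\mu$ gives $\mathbb P(f(X)>1)\ge1/2$. Also $\mathbb Ef(X)\le4BR\sqrt d$. Put $N=\lceil16BR\sqrt d\rceil$ and $p_j=\mathbb P(j\le f(X)<j+1)$. Markov's inequality gives $\sum_{j=1}^Np_j\ge1/4$. Keep only the pairs for which $f(X)$ and $f(X')$ lie in the same interval. Then
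$$\mathbb E[mf(X)]\ge\frac12\sum_{j=1}^Njp_j^2\ge\frac{(\sum_{j=1}^N p_j)^2}{2\sum_{j=1}^N1/j}\ge\frac1{32L}.\qquad\square$$

**Lemma 3 (One step).** Let $\delta_0=\gamma/(64\rho L)$, and let $\Psi_+$ be the potential after one iteration. If $\|v\|\le r$, then the new vector $v$ has norm at most $1$. Moreover, conditionally on the state,
$$\mathbb Ee^{\alpha(\Psi_+-\Psi)}\le\exp\Big(-\alpha\delta_0\big(\mathbf 1\{f(\mu)>1\}-\tfrac1{16}\big)\Big).$$

**Proof.** Let $\mathcal G$ be the event that the test in step 3 passes. With probability at least $1-e^{-L}$, the matrix with columns $z_i$ has squared norm at most $CdL$. In that case
$$\|H\|,\|H'\|\le C\lambda dL/b,\qquad\|g\|\le C\lambda\sqrt{dL/b}.$$
Hence $\mathbb P(\mathcal G^c)\le e^{-L}$.

**Change of the potential.** Work on $\mathcal G$ and put $V=\gamma H-\Gamma$. Since $\nu\gamma B\le1/2$, we have $\|\Gamma\|\le\gamma B$ and $\|V\|\le2\gamma B\le1/2$. Step 5 maps $v$ to $v+Vv+\gamma g$. We use $-\ln\det(I+V)\le-\operatorname{tr}V+\|V\|_F^2$. It follows that step 5 increases $\Psi$ by at most $X_1+X_2+X_3$, where
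$$X_1=\gamma\big(\langle g,v\rangle+\langle H,D\rangle\big),\qquad X_2=-\nu\gamma^2\big(g^\top Dg+\operatorname{tr}(DHH')\big),$$
$$X_3=\tfrac12\|Vv+\gamma g\|^2+\|V\|_F^2/\rho.$$

In step 6, the projection does not increase $\|v\|$, and the cap does not increase the absolute determinant. Since $\|\tilde A\|\le BR/(1-2\gamma B)$, the cap changes $(\tilde A\tilde A^\top)^{-1}$ by at most $4\gamma B/(BR)^2$ in operator norm. As $\|y-\mu_+\|\le4R$, it adds at most $32\gamma/(\rho^2B)\le\gamma\eta$ to $\frac12\|v\|^2$.

The new squared norm is therefore at most $(r+3\gamma B)^2+2\gamma\eta\le1$. Also
$$\Psi_+-\Psi\le Z+\gamma\eta,\qquad Z=\mathbf 1_{\mathcal G}(X_1+X_2+X_3).$$
On $\mathcal G$, each $|X_i|$ is at most $C\gamma B$. Since $\alpha\gamma B\le1/(2L)$, we get $|\alpha Z|\le1$ and $\alpha\mathbf 1_{\mathcal G}X_3\le1$. Thus
$$\mathbb Ee^{\alpha Z}\le\exp\big(\alpha(\mathbb EZ+\alpha\mathbb EZ^2)\big). \tag{5}$$

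**Moments of the estimates.** Put $\bar g=\mathbb E[g\mid\Xi]$ and $\bar H=\mathbb E[H\mid\Xi]=\mathbb E[H'\mid\Xi]$. If each pair has its own block, condition on nothing instead. In either case the pairs $(z_i,Y_i)$ are conditionally independent and identically distributed.

The coordinates of $p(z)$ are orthogonal in Gaussian $L^2$ and have bounded norms. The same holds for the upper-triangular entries of $zz^\top-I$. Bessel's inequality, applied to $z\mapsto\mathbb E[Y_1\mid z_1=z,\Xi]$, gives
$$\mathbb E\|\bar g\|^2+\mathbb E\|\bar H\|_F^2\le C\sigma^2. \tag{6}$$
Since $\mathbb E[Y_i^2\mid z_i]\le\sigma^2$, every fixed vector $u$ and matrix $P$ satisfy
$$\mathbb E\langle g-\bar g,u\rangle^2\le\frac{C\sigma^2\|u\|^2}b,\qquad\mathbb E\langle H-\bar H,P\rangle^2\le\frac{C\sigma^2\|P\|_F^2}b. \tag{7}$$
Summing over coordinates and using $b\le d\le\rho$,
$$\mathbb E\big[\|g\|^2+\|Hv\|^2+\|H'v\|^2+\|H\|_F^2/\rho\big]\le C\sigma^2d/b. \tag{8}$$

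We also need a version of (7) for the random matrix $P=HD\,\mathbf 1\{\|H\|\le B\}$, which satisfies $\|P\|_F\le2B$. Condition on $\Xi$ and the first half of the batch. Split according to whether $|\langle zz^\top-I,P\rangle|\le CLB$. The conditional variance of $\langle H',P\rangle$ is then at most
$$CB^2\big(L^2\,\mathbb E[Y_1^2\mid\Xi]+\lambda^2e^{-L/2}\big)/b.$$
Since $\sigma\ge1$, this gives
$$\mathbb E\langle H'-\bar H,P\rangle^2\le CB^2L^2\sigma^2/b. \tag{9}$$

**Cancellation.** Let
$$S=\mathbb E\big[\langle\bar g,v\rangle^2+\|\bar Hv\|^2\big].$$
We have $|\langle\bar H,D\rangle|\le\|\bar Hv\|+\sqrt d\|\bar H\|_F/\rho$. So (6) and (7) give
$$\mathbb EX_1^2\le C\gamma^2(S+\sigma^2/b).$$
Conditional independence gives $\mathbb E[HH'\mid\Xi]=\bar H^2$. By Jensen's inequality, (6) and (8),
$$\mathbb EX_2\le-\nu\gamma^2(S-C\sigma^2/b).$$

On $\mathcal G$,
$$|g^\top Dg|\le B\big(|\langle g,v\rangle|+\|g\|/\rho\big),$$
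$$|\operatorname{tr}(DHH')|\le B\|\bar Hv\|+B\sqrt d\|\bar H\|_F/\rho+|\langle H'-\bar H,P\rangle|.$$
Using (6)–(9) and $\nu\gamma B\le1/2$, we obtain
$$\mathbb E[\mathbf 1_{\mathcal G}X_2^2]\le C\gamma^2(S+L^2\sigma^2/b).$$

Also on $\mathcal G$, we have $\|\Gamma v\|\le\gamma(\|g\|+\|Hv\|+\|H'v\|)$ and $\|\Gamma\|_F\le\gamma(\|g\|+\|H\|_F)$. Hence (8) gives
$$\alpha\,\mathbb E[\mathbf 1_{\mathcal G}X_3^2]\le\mathbb E[\mathbf 1_{\mathcal G}X_3]\le C\gamma^2\sigma^2d/b.$$

Finally, $\|g\|,\|H\|_F,\|H'\|_F$ have $L^4$ norms at most $C\lambda d$, and $\nu\gamma\le1$. Therefore
$$|\mathbb E[\mathbf 1_{\mathcal G^c}(X_1+X_2)]|\le C\gamma\lambda^2d^2e^{-L/2}\le\gamma\eta.$$

Adding these estimates yields
$$\mathbb EZ+\alpha\mathbb EZ^2\le\mathbb EX_1+\gamma\eta+(C\alpha-\nu)\gamma^2S+C\gamma^2\sigma^2\frac{d+L\nu}b.$$
The coefficient of $S$ is negative because $\nu=L\alpha$. The last term is at most $C\gamma\eta$ by the choice of $\gamma$. Lemma 2 bounds $\mathbb EX_1=\gamma\mathbb E[Y_1\pi_v(z_1)]$. Since $C\gamma\eta\le\delta_0/16$, the claim follows from (5). $\square$

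**Most iterates are good.** Use the comparators $y_0=x^*$ and $y_j=x^*+\eta e_j$, $1\le j\le d$. Denote their vectors and potentials by $v_t^j$ and $\Psi_t^j$. Initially $\|v_0^j\|\le2/\rho\le r$ and $\Psi_0^j\le L^{-2}$.

Let $\tau$ be the first time some $\|v_t^j\|$ exceeds $r$, and let $N_t=\#\{s<t:f(\mu_s)>1\}$. By Lemma 3, the process
$$\exp\big(\alpha[\Psi_t^j-\Psi_0^j+\delta_0(N_t-t/16)]\big),$$
stopped at $\tau$, is a nonnegative supermartingale. Apply Ville's inequality and a union bound over $j$. With probability at least $1-\beta/2$,
$$\Psi_t^j+\delta_0N_t\le2L^{-2}+\delta_0t/16\qquad\text{for all }j\text{ and }t\le\min\{\tau,T\}. \tag{10}$$

At these times all $\|v_t^j\|\le1$. Thus $\|A_t^{-1}e_j\|=\rho\|v_t^j-v_t^0\|/\eta\le2\rho/\eta$. Hadamard's inequality gives
$$\frac1\rho\ln|\det(A_t/R)|\ge-\frac d\rho\ln\frac{2\rho R}\eta\ge-L^{-2}.$$
The choice of $T$ gives $r^2\le T\delta_0\le2r^2$. So (10) implies
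$$\tfrac12\|v_t^j\|^2+\delta_0N_t\le3L^{-2}+T\delta_0/16<r^2/2.$$
Hence $\tau>T$, and $N_T/T\le1/16+24/L\le1/8$.

**Selection.** Condition on iterates with $N_T\le T/8$. Put $q_j=\frac12\,4^{-2^j}$. In round $j+1$ of the tournament, use (3) with $\delta'=q_j^2$.

By induction, a survivor of $j$ rounds has value above $1+j/8$ with probability at most $q_j$. Indeed, $q_0=1/8$. A match fails only if both independent entrants fail or the comparison is inaccurate, which has probability at most $2q_j^2=q_{j+1}$. Since $q_h\le\beta/2$, the output has the required accuracy. Each round uses $O(2^h)$ basic estimates, so the tournament uses $\tilde O(\theta)$ of them.

**Cost.** The number of iterations is
$$T=\tilde O\Big(\frac{d^2}b\big[\theta\lambda+(d+\theta)\sigma^2\big]\Big).$$
Under S this is $\tilde O(d^2(d+\theta)/b)$. Under M we have $b=d$, $\lambda=\tilde O(d^{1/(\kappa-1)})$ and $\sigma^2\le\lambda/d$, so $T=\tilde O(\theta d^{\kappa'})$. Multiplying by the block sizes of Lemma 1 and undoing the normalization proves the theorem. $\square$

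### B.3 Proof of Theorem 2 (reusable samples)

Round $c$ to a cubic grid, with Euclidean error at most $\varepsilon/(4R)$. This changes the objective on $Q$ by at most $\varepsilon/4$. The number $N$ of possible grid points satisfies $\ln N=\tilde O(d)$.

Run Algorithm 1 on the rounded objective with $b=d$, accuracy $\varepsilon/2$ and failure probability $\beta/N$. Use the same stored realizations for every input. A union bound over the grid proves the first two claims.

If $K$ is unrestricted, take an $\varepsilon/(4M)$-net of $Q$, whose size has logarithm $\tilde O(d)$. By (3) and a union bound, $\tilde O(d+\theta)$ basic estimates per point approximate $f(x)-f(0)$ within $\varepsilon/4$ on the whole net. All points can use the same realizations. For each $c$, return the net point with the smallest estimated objective. $\square$

### B.4 Proof of Theorem 3 (lower bounds)

Scale values so that $\varepsilon=1/4$. Put $m=\lfloor d/2\rfloor$ and write $x=(w,y)\in\mathbb R^{d-m}\times\mathbb R^m$. Set
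$$\delta=\sqrt{2\ell/m},\qquad s=16\delta,\qquad D=\frac1{8\delta},\qquad W=512D.$$
The condition $\ell\le c_0d$ makes $\delta$ smaller than any required constant.

**The objective.** Choose unit vectors $a_1,\dots,a_N\in\mathbb R^{d-m}$ at pairwise distance at least $1$. We take $N=1$ for parts (a) and (b), and $\ln N\asymp d$ for part (c). Let $u_1,\dots,u_N\in\mathbb R^m$ be independent uniform unit vectors.

Fix a radial $C^2$ function $\chi$ with values in $[0,1]$, equal to $1$ on $\mathbb B_{1/8}$ and to $0$ outside $\mathbb B_{1/4}$. Its gradient and Hessian norms are bounded by absolute constants. Put $\chi_j=\chi(w-a_j)$ and
$$\omega(y)=\sqrt{1+\|y\|^2},\qquad b_j(y)=\frac{\langle u_j,y\rangle}{\omega(y)},\qquad\psi(w)=\max_{\|p\|\le2}\Big\{\langle p,w\rangle-\frac{\|p\|^2}2\Big\},$$
$$f_0=\omega+W\psi,\qquad g_j=f_0-s\chi_jb_j,\qquad\mathcal E_j=\{\|w-a_j\|<1/4,\ |b_j(y)|>\delta\}.$$

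We first check that $g_j$ is convex. Write $|v|_y^2=\nabla^2\omega[v,v]$. We have
$$\omega\nabla^2\omega=I-\nabla\omega\nabla\omega^\top, \tag{11}$$
so the eigenvalues of $\nabla^2\omega$ lie in $[\omega^{-3},\omega^{-1}]$. Since $b_j=\langle\nabla\omega,u_j\rangle$, it follows that
$$|\langle\nabla b_j,v\rangle|\le\omega^{-1/2}|v|_y,\qquad|\langle\nabla\omega,v\rangle|\le\omega^{3/2}|v|_y.$$
Differentiating (11) along $u_j$ gives
$$\omega\nabla^2b_j[v,v]=-b_j|v|_y^2-2\langle\nabla b_j,v\rangle\langle\nabla\omega,v\rangle.$$
Hence $|\nabla^2b_j[v,v]|\le3|v|_y^2$.

Where $\|w-a_j\|<1/2$, we have $\psi=\|w\|^2/2$. There, the second derivative of $g_j$ in a direction $(e,v)$ is at least
$$|v|_y^2+W\|e\|^2-Cs\big(|v|_y^2+\|e\|^2\big)\ge0.$$
Where $\|w-a_j\|>1/4$, we have $g_j=f_0$. So $g_j$ is locally convex, and therefore convex.

Let $f_j$ be the supremum of the tangent planes of $g_j$ at points outside $\mathcal E_j$. It is convex and equals $g_j$ outside $\mathcal E_j$. Define $f=f_j$ where $\|w-a_j\|<1/2$, and $f=f_0$ elsewhere. Near every point, $f$ agrees with one convex function, so $f$ is convex. *Task $j$* is to minimize
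$$h_j=f-W\langle a_j,w\rangle+W/2.$$

**Lemma 4 (Solutions lie in the hidden set).** We have $h_j\ge3/4$ outside $\mathcal E_j$, and $h_j(a_j,Du_j)\le1/4$.

**Proof.** Outside all the sets $\mathcal E_i$, we have $f\ge f_0-s\delta$. Also $\psi(w)\ge\langle a_j,w\rangle-1/2$. Thus $h_j\ge1-s\delta\ge3/4$ there. On $\mathcal E_i$ with $i\ne j$, the tangent plane of $g_i$ at $(a_j,0)$ gives $h_j\ge1$.

For the second claim, take $(w,y)\notin\mathcal E_j$. Write $b=b_j(y)$ and let $p=\nabla\psi(w)$, the projection of $w$ onto $\mathbb B_2$. By (11),
$$\langle\nabla b_j,Du_j-y\rangle=\frac{D(1-b^2)}\omega-\frac b{\omega^2}.$$
Evaluate the tangent plane of $g_j$ at $(w,y)$ at the point $(a_j,Du_j)$, and subtract $W/2$. Since $sD=2$, the result is at most
$$\frac1\omega+Db-\frac W2\|a_j-p\|^2-\frac{2\chi_j(1-b^2)}\omega+Cs|b|.$$
If $\|w-a_j\|\ge1/8$, then $\|a_j-p\|\ge1/8$, and this is at most $1+D-4D+Cs\le0$. Otherwise $\chi_j=1$ and $|b|\le\delta$, so it is at most $1/8+Cs\delta\le1/4$. Taking the supremum proves the claim. $\square$

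In the coordinates $(Dw,y)$, the functions $f$ and $h_j$ are $C$-Lipschitz, and the linear perturbations have norm $512$. The good points of Lemma 4 have norm $\sqrt2D\le\sqrt d$. Since $MR/\varepsilon\ge C\sqrt d$, a dilation makes these instances admissible. An output outside $\mathcal E_j$ fails task $j$. In parts (a) and (b), the objective is $h_1$.

**Noise with a bounded moment.** Let $e_j=s\chi_jb_j\mathbf 1_{\mathcal E_j^c}$, so $|e_j|\le s\delta$. Put $q=(4s\delta/\Delta)^{\kappa'}\le1/2$. A realization consists of independent Bernoulli$(q)$ variables $\xi_1,\dots,\xi_N$, and
$$F=f+\sum_j(1-\xi_j/q)e_j.$$
At each point at most one summand is nonzero. Thus $\mathbb E\phi=0$ and $\|\phi\|_{L^\kappa}\le4s\delta q^{1/\kappa-1}=\Delta$.

Call $j$ *masked* if $\xi_j=0$ in all $n$ realizations. This has probability $p_0=(1-q)^n\ge e^{-2qn}$. If $j$ is masked, replies outside $\mathcal E_j$ do not depend on $u_j$.

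**Gaussian noise.** Put $\sigma=\Delta/4$. A realization consists of independent $\xi_j\sim N(0,I_m)$, and
$$F=f+\sigma\sum_j\chi_j\langle\xi_j,y\rangle/\omega.$$
Each $\phi$ is centered Gaussian with standard deviation at most $\Delta/2$, so Assumption S holds.

Outside $\mathcal E_j$, replies depend on $u_j,\xi_j^1,\dots,\xi_j^n$ only through $V^i=\xi_j^i-su_j/\sigma$. Let $\mathbb P_0$ be the law under which the $V^i$ are independent standard Gaussians, independent of $u_j$. The true law of $(u_j,V)$ has density
$$\exp\Big(-\frac s\sigma\sum_i\langle u_j,V^i\rangle-\frac{ns^2}{2\sigma^2}\Big)$$
with respect to $\mathbb P_0$. The event $\mathcal H=\{\sum_i\langle u_j,V^i\rangle\le0\}$ has $\mathbb P_0$-probability at least $1/2$. So the true law is a mixture that gives weight
$$p_0=\tfrac12e^{-ns^2/(2\sigma^2)}$$
to $\mathbb P_0(\cdot\mid\mathcal H)$. Generate it this way, independently for each $j$. Call $j$ *masked* if this component is chosen.

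**A masked task is failed.** Fix the method's randomness and all variables with indices other than $j$. Simulate task $j$ by extending to $\mathcal E_j$ the formula for the replies in its cell outside $\mathcal E_j$. That is, reply $f_0$ in the moment case and $f_0+\sigma\chi_j\langle V^i,y\rangle/\omega$ in the Gaussian case.

The simulated queries and output are independent of $u_j$ (under $\mathbb P_0$, in the Gaussian case). The probability that any of these $K+1$ points lies in $\mathcal E_j$ is at most
$$2(K+1)e^{-m\delta^2/2}=1/8.$$
Conditioning on $\mathcal H$ at most doubles it. If no point lies in $\mathcal E_j$, the real and simulated runs coincide, and the task is failed. Hence a masked task is failed with conditional probability at least $3/4$.

Apply this to the first masked index. We obtain
$$\beta\ge\tfrac34\big(1-(1-p_0)^N\big)\ge\tfrac38\min\{1,Np_0\}.$$
Since $\beta\le1/16$, this forces $Np_0\le8\beta/3$. In the two noise models, respectively,
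$$2qn\ge\ln N+\theta/3,\qquad\frac{ns^2}{2\sigma^2}\ge\ln N+\theta/3.$$
Both $s^2$ and $s\delta$ are of order $\ell/d$. This proves every bound on $n$ in parts (a), (b) and (c).

**The number of evaluations.** Take $N=1$ and private noise only: $F=f+\sigma\zeta$ with $\zeta\sim N(0,1)$. Let $\mathcal A$ be the event that neither the queries nor the output lie in $\mathcal E_1$.

Under the mean function $f_0$, this event has probability at least $7/8$. Under $f_0-e_1$ it has the same probability as under $f$, because the two functions agree outside $\mathcal E_1$. That probability is at most $\beta$.

By the chain rule, the relative entropy between the laws of $(u_1,\text{transcript})$ under $f_0$ and $f_0-e_1$ is at most $K(s\delta)^2/(2\sigma^2)$. Data processing for the event $\mathcal A$ gives
$$\frac{K(s\delta)^2}{2\sigma^2}\ge\frac78\theta-\ln2\ge\frac\theta2.$$
This is the remaining bound in part (a). $\square$
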